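\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\E{{\mathbb{E}}}
\def\P{{\mathcal{P}}}
\def\A{{\mathcal{A}}}
\def\S{{\mathcal{S}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{One Bellman Recursion for the Relativity Bounds in Policy Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem behind Relative Policy Optimization, due to Xu, Zhou, Zhang, Wang and Han. It bounds the return gap between two Markov Decision Processes (MDPs) from below by a surrogate computed with an old policy. The gap and the surrogate each satisfy a Bellman equation, and we prove the theorem by subtracting one equation from the other and taking supremum norms. The proof is self-contained and never compares two state distributions. It gives a two-sided bound in which the original coefficient $\gamma^2+2$ becomes $2$, and a two-state example shows that $2$ is optimal. The Value Relativity Lemma, the bound on the entire relativity gap and the bound behind Relative Transition Optimization follow from the same recursion by substitution.
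\end{abstract}

\section{Introduction}
Reinforcement learning (RL) agents are often trained in a \emph{source} environment, such as a simulator, and then adapted to a \emph{target} environment where data are costly. An adaptation step usually has only the source values and the target states of the previous policy at its disposal. To justify the step, one has to bound the error caused by using these outdated quantities. Three lines of work supply tools for this task: exact difference formulas, comparisons of state distributions, and recursions for value functions.

Exact formulas express a difference of returns as a discounted sum of one-step terms. \citet{kakade2002} gave such a formula for a change of policy, \citet{luo2019} for a change of dynamics, and \citet{metelli2018} for both changes at once. These formulas involve the trajectories or the values of the new policy, so an algorithm needs a further approximation.

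The second line controls this approximation by showing that nearby policies visit states with nearby frequencies. It underlies the trust region bounds of \citet{schulman2015}, whose Appendix~B gives a resolvent form of the argument, and those of \citet{achiam2017}, who allow an arbitrary function in place of the true value. \citet{metelli2018} and \citet{luo2019} use such comparisons when the dynamics vary as well.

The third line subtracts two Bellman equations and uses contraction. This is the standard proof of the simulation lemma of \citet{kearns2002}; see \citet{lobel2024}, who reproduce that proof and also find the tight form of the lemma. In a related spirit, \citet{tomczak2019} write the error of the trust region surrogate in a single MDP through the difference of two action-value functions.

For policy transfer, \citet{xu2024} draw on the first two lines. Their main theorem (Theorem~2 there) bounds the error of a surrogate for the dynamics-induced gap by a multiple of the \emph{product} of the dynamics and policy discrepancies. Its proof, the only one we know of, occupies their Appendices~A--C and has four stages. It derives an exact formula by expanding trajectories, bounds the drift of the state distribution at each time, deduces time-dependent bounds on value differences, and sums two series of errors. One can shorten it by quoting the results above, but it then rests on an exact formula, a distribution comparison and a simulation lemma, each with its own proof.

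In this paper, we show that the method of the third line is enough. The method is classical, and our contribution is to apply it to the surrogate. Viewed as a function of the initial state, the surrogate solves almost the same Bellman equation as the gap. When the two equations are subtracted, the change of sampling policy acts on the gap itself, which is already of the order of the dynamics discrepancy. This produces the required product directly, with no trajectory expansion, distribution comparison or time-dependent estimate.

The complete proof of the main theorem consists of Appendices~\ref{app:lemma} and~\ref{app:main}, which use only the elementary facts verified in Section~\ref{sec:pre}. Theorem~\ref{thm:rpo}, Proposition~\ref{prop:entire} and Theorem~\ref{thm:rto} carry the same numbers as the results of \citet{xu2024} that they strengthen.

\section{Preliminaries}
\label{sec:pre}
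\textbf{Reinforcement Learning}.
All MDPs below share a state space $\S$, an action space $\A$, an initial distribution $\rho$, a discount factor $\gamma\in[0,1)$ and a bounded reward $r(s,a,s')$. The spaces may be continuous, and all functions are assumed measurable. We write $\|\cdot\|$ for the supremum norm and the operator norm it induces, and set $r_{max}=\|r\|$.\footnote{\citet{xu2024} write $r_{max}=\max r$ and use it as a bound on $|r|$. The two agree for nonnegative rewards. Section~\ref{sec:example} shows that the absolute value is needed for signed rewards.}
For dynamics $\P$ and a policy $\pi$, let $r_t=r(s_t,a_t,s_{t+1})$ and
\begin{align*}
V^{\P,\pi}(s)&=\E_{\P,\pi}\Big[\sum_{t\ge0}\gamma^t r_t\,\Big|\,s_0=s\Big],
& J(\P,\pi)&=\E_{s\sim\rho}V^{\P,\pi}(s),\\
Q^{\P,\pi}(s,a)&=\E_{s'\sim\P}\big[r(s,a,s')+\gamma V^{\P,\pi}(s')\big],
& A^{\P,\pi}(s,a)&=Q^{\P,\pi}(s,a)-V^{\P,\pi}(s).
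\end{align*}
With $D_{TV}$ denoting half the $L^1$ distance, the dynamics and policy discrepancies are
\[
\delta_1=\sup_{s,a}D_{TV}\big(\P'(\cdot|s,a),\P(\cdot|s,a)\big),\qquad
\delta_2=\sup_{s}D_{TV}\big(\pi'(\cdot|s),\pi(\cdot|s)\big).
\]

\noindent\textbf{One-Step Operators}.
The \emph{one-step operator} of $(\P,\pi)$ averages a bounded function over one transition:
\[
(K^{\P,\pi}F)(s)=\E_{a\sim\pi(\cdot|s)}\,\E_{s'\sim\P(\cdot|s,a)}\,F(s,a,s').
\]
A function of the state alone is evaluated at $s'$ inside this average. Any such operator $K$ satisfies $\|KF\|\le\|F\|$, and $(K^tg)(s)=\E[g(s_t)\mid s_0=s]$. Applying $|\E_pf-\E_qf|\le2D_{TV}(p,q)\|f\|$ to the inner or the outer expectation gives
\begin{equation}
\|K^{\P',\pi}-K^{\P,\pi}\|\le2\delta_1,\qquad
\|K^{\P,\pi}-K^{\P,\pi'}\|\le2\delta_2,\qquad
\|K^{\P',\pi}-K^{\P',\pi'}\|\le2\delta_2.
\label{eq:tv}
\end{equation}

\noindent\textbf{The Bellman Equation}.
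For bounded $g$, splitting off the first term of $f=\sum_{t\ge0}\gamma^tK^tg$ shows that $f=g+\gamma Kf$. Moreover, for any bounded $f$ and $g$,
\begin{equation}
f=g+\gamma Kf\quad\Longrightarrow\quad\|f\|\le\frac{\|g\|}{1-\gamma},
\label{eq:contract}
\end{equation}
because $\|f\|\le\|g\|+\gamma\|f\|$. The value function $V$ of $K$ is the case $g=Kr$, so
\begin{equation}
V=K(r+\gamma V),\qquad \|V\|\le\frac{r_{max}}{1-\gamma},\qquad
\|r+\gamma V\|\le\frac{r_{max}}{1-\gamma}.
\label{eq:bellman}
\end{equation}

\section{The Gap Recursion Lemma}
Every surrogate in \citet{xu2024} has the same shape. It measures the one-step difference between two processes with a critic $W$, and accumulates that difference along a sampling process $N$. The next lemma bounds the error of any such surrogate.

\begin{lemma}
\label{lem:gap}
Let $K_1$, $K_0$ and $N$ be one-step operators, let $V_1$ and $V_0$ be the value functions of $K_1$ and $K_0$, and let $W:\S\to\mathbb{R}$ be bounded. Put $D=K_1-K_0$, and define the gap and its surrogate by
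\[
G=V_1-V_0,\qquad U=\sum_{t\ge0}\gamma^tN^tD(r+\gamma W).
\]
Then
\begin{align}
\|G\|&\le\frac{\|D(r+\gamma V_0)\|}{1-\gamma}\le\frac{r_{max}\|D\|}{(1-\gamma)^2},
\label{eq:first}\\
\|G-U\|&\le\frac{\gamma}{1-\gamma}\Big(
\underbrace{\|D\|\,\|V_0-W\|}_{\text{critic-induced error}}
+\underbrace{\|K_1-N\|\,\|G\|}_{\text{sampling-induced error}}\Big).
\label{eq:second}
\end{align}
\end{lemma}

Appendix~\ref{app:lemma} gives the three-line proof. Two known results are contained in the lemma:
\begin{itemize}
\item Eq.~\eqref{eq:first} is the classical simulation lemma. It comes from the first line of the proof of Eq.~\eqref{eq:second} and needs no separate argument.
\item If $W=V_0$ and $N=K_1$, then Eq.~\eqref{eq:second} says that $G=U$. Take $(K_1,K_0)$ to be $(K^{\P',\pi},K^{\P,\pi})$ or $(K^{\P,\pi},K^{\P,\pi'})$, and average over $\rho$. This gives, respectively,
\begin{align*}
J(\P',\pi)-J(\P,\pi)&=\E_{\P',\pi}\sum_{t\ge0}\gamma^t\big[r_t+\gamma V^{\P,\pi}(s_{t+1})-Q^{\P,\pi}(s_t,a_t)\big],\\
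J(\P,\pi)-J(\P,\pi')&=\E_{\P,\pi}\sum_{t\ge0}\gamma^tA^{\P,\pi'}(s_t,a_t).
\end{align*}
These are the formulas of \citet{luo2019} and \citet{kakade2002}. Together they form the Value Relativity Lemma \citep[Lemma~1]{xu2024}, which is a by-product here and is not used below.
\end{itemize}

\section{The Bound for Relative Policy Optimization (RPO)}
Let $\P$ be the source dynamics, $\P'$ the target dynamics, $\pi'$ the old policy and $\pi$ the new one. RPO takes its critic from $(\P,\pi')$ and its states from $(\P',\pi')$. With these choices, Lemma~\ref{lem:gap} yields the main theorem.

\begin{theorem}
\label{thm:rpo}
For any $\P,\P',\pi,\pi'$, let $\Delta^{\P',\P}(\pi)=J(\P',\pi)-J(\P,\pi)$ and
\[
L_{\pi'}(\pi)=\sum_{t\ge0}\gamma^t\,\E_{s_t\sim\P',\pi'}\,\E_{a\sim\pi,\;s'\sim\P'}
\big[r(s_t,a,s')+\gamma V^{\P,\pi'}(s')-Q^{\P,\pi'}(s_t,a)\big].
\]
Then
\begin{equation}
\big|\Delta^{\P',\P}(\pi)-L_{\pi'}(\pi)\big|\le
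\frac{4\gamma r_{max}\delta_1}{(1-\gamma)^2}
\min\left(\frac{2\delta_2}{1-\gamma},\,1+\frac{\delta_2}{1-\gamma}\right).
\label{eq:main}
\end{equation}
In particular, $\Delta^{\P',\P}(\pi)\ge L_{\pi'}(\pi)-C_1$ with the constant of \citet{xu2024},
\[
C_1=\frac{4\gamma r_{max}\delta_1}{(1-\gamma)^2}
\min\left(\frac{\delta_2(\gamma^2+2)}{1-\gamma},\,1+\frac{\delta_2}{1-\gamma}\right).
\]
\end{theorem}

The substitution is carried out in Appendix~\ref{app:main}. To pass to the entire relativity gap $J(\P',\pi)-J(\P,\pi')$, \citet{xu2024} combine their theorem with the trust region theorem of \citet{schulman2015}. Here it suffices to change the choice of $K_0$.

\begin{proposition}
\label{prop:entire}
Let $\epsilon=\|A^{\P,\pi}\|$, let $d^{\P',\pi'}=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_{\P',\pi'}(s_t\in\cdot)$, and let
\[
M_{\pi'}(\pi)=\frac1{1-\gamma}\,\E_{s\sim d^{\P',\pi'},\;a\sim\pi,\;s'\sim\P'}
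\big[r(s,a,s')+\gamma V^{\P,\pi'}(s')-V^{\P,\pi'}(s)\big].
\]
Then
\begin{equation}
\big|J(\P',\pi)-J(\P,\pi')-M_{\pi'}(\pi)\big|\le
\frac{4\gamma r_{max}\delta_1\delta_2}{(1-\gamma)^3}+\frac{4\gamma\epsilon\delta_2^2}{(1-\gamma)^2}.
\label{eq:entire}
\end{equation}
\end{proposition}

See Appendix~\ref{app:entire} for the proof. \citet{xu2024} write $M_{\pi'}(\pi)$ with $a\sim\pi'$ and the weight $\pi(a|s)/\pi'(a|s)$, which is the same quantity whenever $\pi$ is absolutely continuous with respect to $\pi'$. The penalty in their appendix is $C_1+2\gamma\epsilon(\delta_1+2\delta_2^2)/(1-\gamma)^2$. The one in their main text is at least as large, since it omits the factor $\delta_1\le1$ from $C_1$. The first term in Eq.~\eqref{eq:entire} is at most $C_1$, so both versions follow. The term $2\gamma\epsilon\delta_1/(1-\gamma)^2$ is no longer present, and the penalty now vanishes as $\delta_2\to0$ even when the two dynamics stay apart.

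\section{The Bound for Relative Transition Optimization (RTO)}
RTO keeps the policy fixed and moves a source model from $\P_{\phi'}$ to $\P_\phi$. Only the critic is outdated, so only one error term in Lemma~\ref{lem:gap} remains.

\begin{theorem}
\label{thm:rto}
Suppose that, at every $(s,a)$, the total variation distance between $\P'$ and $\P_\phi$ is at most $\delta_1$, and that between $\P_\phi$ and $\P_{\phi'}$ is at most $\delta_3$. Let
\[
L_{\phi'}(\phi)=\sum_{t\ge0}\gamma^t\,\E_{s_t,a_t\sim\P',\pi}
\big(\E_{s'\sim\P'}-\E_{s'\sim\P_\phi}\big)
\big[r(s_t,a_t,s')+\gamma V^{\P_{\phi'},\pi}(s')\big].
\]
Then
\[
\big|\Delta^{\P',\P_\phi}(\pi)-L_{\phi'}(\phi)\big|\le
\frac{4\gamma r_{max}\delta_1}{(1-\gamma)^2}\min\left(\frac{\delta_3}{1-\gamma},\,1\right).
\]
\end{theorem}

This is proved in Appendix~\ref{app:rto}. In place of $\delta_3$, \citet{xu2024} have $\delta_2(\gamma^2+1)$ in their statement and $\delta_1(\gamma^2+1)$ in their proof. There is only one policy here, and their proof uses this $\delta$ as a bound on the distance between $\P_\phi$ and $\P_{\phi'}$. With that meaning, their bound on $|\Delta^{\P',\P_\phi}(\pi)|$ follows by the triangle inequality, without the factor $\gamma^2+1$.

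\section{Didactic Example}
\label{sec:example}
\textbf{Environment Settings}.
Fix $\gamma\in(0,1)$. Let $\S=\A=\{-1,1\}$, $s_0=1$ and $r(s,a,s')=-s'$. The source moves to $s'=sa$. The target moves to $-sa$ with probability $\delta_1$ and to $sa$ otherwise. The old policy always plays $1$, while the new one plays $-1$ with probability $\delta_2$.

\medskip\noindent\textbf{Results}.
Put $u=1-2\delta_1$, $v=1-2\delta_2$ and $h(s)=-s$. The operators $K^{\P,\pi'}$, $K^{\P',\pi'}$, $K^{\P,\pi}$ and $K^{\P',\pi}$ multiply $h$ by $\lambda=1$, $u$, $v$ and $uv$, respectively, so their value functions are $\lambda h/(1-\gamma\lambda)$. Hence
\[
\Delta^{\P',\P}(\pi)=\frac{v(1-u)}{(1-\gamma v)(1-\gamma uv)},\qquad
L_{\pi'}(\pi)=\frac{v(1-u)}{(1-\gamma)(1-\gamma u)},
\]
and, as $\delta_1,\delta_2\downarrow0$,
\[
L_{\pi'}(\pi)-\Delta^{\P',\P}(\pi)
=\frac{4\gamma\delta_1\delta_2\,v\,[1+u-\gamma u(1+v)]}{(1-\gamma)(1-\gamma u)(1-\gamma v)(1-\gamma uv)}
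\sim\frac{8\gamma\delta_1\delta_2}{(1-\gamma)^3}.
\]
The last expression is the right side of Eq.~\eqref{eq:main} for $\delta_2\le1-\gamma$. Thus the coefficient $2$ cannot be lowered for any $\gamma\in(0,1)$, even in the one-sided bound. Replacing $r$ by $r-1$ changes neither $\Delta^{\P',\P}(\pi)$ nor $L_{\pi'}(\pi)$ but makes $\max r=0$. This is why $r_{max}$ cannot be read as $\max r$ for signed rewards.

\section{Future Work}
The example shows that Theorem~\ref{thm:rpo} is sharp for small discrepancies. We have not determined the exact worst case for large ones, as \citet{lobel2024} did for the simulation lemma. It would also be useful to test whether the vanishing penalty in Proposition~\ref{prop:entire} gives a practical step-size rule for RPO.

\appendix

\section{Proof of Lemma~\ref{lem:gap}}
\label{app:lemma}
\begin{proof}
The first line below is the difference of the Bellman equations $V_i=K_i(r+\gamma V_i)$. The second splits off the first term of the series $U$. The third is the first minus the second.
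\begin{align*}
G&=D(r+\gamma V_0)+\gamma K_1G,\\
U&=D(r+\gamma W)+\gamma NU,\\
G-U&=\gamma\big[D(V_0-W)+(K_1-N)G\big]+\gamma N(G-U).
\end{align*}
All functions here are bounded. Applying Eq.~\eqref{eq:contract} to the first line, and then Eq.~\eqref{eq:bellman}, gives Eq.~\eqref{eq:first}. Applying Eq.~\eqref{eq:contract} to the third line gives Eq.~\eqref{eq:second}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rpo}}
\label{app:main}
\begin{proof}
In Lemma~\ref{lem:gap}, take
\[
K_1=K^{\P',\pi},\qquad K_0=K^{\P,\pi},\qquad N=K^{\P',\pi'},\qquad W=V^{\P,\pi'}.
\]
Then $\E_\rho G=\Delta^{\P',\P}(\pi)$. Since $K_0(r+\gamma W)(s)=\E_{a\sim\pi}Q^{\P,\pi'}(s,a)$, we also have $\E_\rho U=L_{\pi'}(\pi)$. Both $G$ and $V_0-W$ are differences of value functions, so Eqs.~\eqref{eq:first} and~\eqref{eq:tv} give
\[
\|G\|\le\frac{2r_{max}\delta_1}{(1-\gamma)^2},\qquad
\|V_0-W\|\le\frac{2r_{max}}{1-\gamma}\min\left(\frac{\delta_2}{1-\gamma},1\right),
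\]
where the second entry of the minimum comes from $\|V_0\|,\|W\|\le r_{max}/(1-\gamma)$. Insert these in Eq.~\eqref{eq:second}, with $\|D\|\le2\delta_1$ and $\|K_1-N\|\le2\delta_2$:
\[
\big|\Delta^{\P',\P}(\pi)-L_{\pi'}(\pi)\big|\le\|G-U\|\le
\frac{4\gamma r_{max}\delta_1}{(1-\gamma)^2}
\left[\min\left(\frac{\delta_2}{1-\gamma},1\right)+\frac{\delta_2}{1-\gamma}\right].
\]
This is Eq.~\eqref{eq:main}. Its right side is at most $C_1$ because $2\le\gamma^2+2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:entire}}
\label{app:entire}
\begin{proof}
Keep $K_1$, $N$ and $W$ from Appendix~\ref{app:main}, and take $K_0=K^{\P,\pi'}$. Now $W=V_0$ and $D(r+\gamma W)=K_1(r+\gamma W)-W$. Hence $\E_\rho U=M_{\pi'}(\pi)$, while $\E_\rho G=J(\P',\pi)-J(\P,\pi')$. By Eq.~\eqref{eq:second},
\[
\|G-U\|\le\frac{2\gamma\delta_2}{1-\gamma}\|G\|
\le\frac{2\gamma\delta_2}{1-\gamma}\Big(\|V^{\P',\pi}-V^{\P,\pi}\|+\|V^{\P,\pi'}-V^{\P,\pi}\|\Big).
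\]
The first norm in the parentheses is at most $2r_{max}\delta_1/(1-\gamma)^2$, as before. For the second, the first inequality in Eq.~\eqref{eq:first} gives
\[
\|V^{\P,\pi'}-V^{\P,\pi}\|\le\frac1{1-\gamma}\sup_s\big|(\E_{a\sim\pi'}-\E_{a\sim\pi})\,Q^{\P,\pi}(s,a)\big|
\le\frac{2\delta_2\epsilon}{1-\gamma},
\]
since replacing $Q^{\P,\pi}$ by $A^{\P,\pi}$ leaves the difference of expectations unchanged. Substituting both estimates proves Eq.~\eqref{eq:entire}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rto}}
\label{app:rto}
\begin{proof}
Take $K_1=N=K^{\P',\pi}$, $K_0=K^{\P_\phi,\pi}$ and $W=V^{\P_{\phi'},\pi}$. Then $\E_\rho G=\Delta^{\P',\P_\phi}(\pi)$ and $\E_\rho U=L_{\phi'}(\phi)$. The sampling-induced error in Eq.~\eqref{eq:second} is zero. Bounding $\|V_0-W\|$ by Eqs.~\eqref{eq:first}, \eqref{eq:tv} and~\eqref{eq:bellman}, we get
\[
\|G-U\|\le\frac{\gamma}{1-\gamma}\cdot2\delta_1\cdot\frac{2r_{max}}{1-\gamma}\min\left(\frac{\delta_3}{1-\gamma},1\right).\qedhere
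\]
\end{proof}

\end{document}
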